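\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\def\re{{\mathbb{R}}}
\def\F{{\cal F}}
\def\Re{{\rm Re}\,}
\def\Im{{\rm Im}\,}
\def\sign{{\rm sign}\,}

\title{{\bf The Radius of Convergence of Polyak's Fixed-Step Method near the Optimal Step Length}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The momentum method is often run with a shorter step than the one that is
optimal for quadratic functions, as a precaution against non-quadratic terms.
This note determines what the precaution is worth. For functions with
curvature in $[m,L]$ and an $M$-Lipschitz Hessian it is shown that giving up
a fraction $\eta\in[0,\frac12]$ of the optimal speed yields a radius of
convergence of exact order $(\eta+m/L)\sqrt{mL}/M$ in every dimension
$n\ge2$. Inside this radius the iteration complexity is accelerated, and no
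other fixed parameters offer a better trade-off. Thus, halving Polyak's step
length enlarges the radius by a factor of order $L/m$. Shortening only the
first step gains a factor of order $\sqrt{L/m}$. The collapse of the radius
at the optimal step length is caused by a resonance between the two ends of
the spectrum, and it does not occur in dimension one.
\end{abstract}

\noindent
{\bf Key words:} Momentum method, step length, radius of convergence, resonance

\section{Introduction}

Let $0<m<L$ and $\kappa:=L/m\ge28$. Denote by $\F_n$ the set of twice
continuously differentiable functions $f:\re^n\to\re$ with
$mI\preceq\nabla^2f(x)\preceq LI$ for all $x$, and by $\F_n(M)$ the subset of
functions with $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$ for all $x,y$. All
norms are 2-norms, $M>0$, and $x^*$ is the minimizer of $f$. The subject of
this note is the ``Heavy Ball Method'' of \cite{polyak},
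$$
x^{k+1}=x^k-\alpha\nabla f(x^k)+\beta(x^k-x^{k-1}),\qquad x^{-1}:=x^0,
\leqno(HBM)
$$
with fixed $\alpha>0$ and $\beta\in[0,1)$. Its {\em quadratic rate} is the
largest modulus of a root of $z^2-(1+\beta-\alpha\lambda)z+\beta$ for
$\lambda\in[m,L]$. For $\eta\in[0,\frac12]$ the parameters
\begin{equation}\label{par}
\tau:=(1-\eta)\,\frac2{\sqrt\kappa+1},\qquad
\alpha:=\frac{\tau^2}m,\qquad \beta:=(1-\tau)^2
\end{equation}
have the quadratic rate $1-\tau$. The value $\eta=0$ gives Polyak's optimal
parameters with $\alpha\approx4/L$, so $\eta$ is the fraction of the optimal
speed that is given up.

Hagedorn and Jarre \cite{hj} analyze $(HBM)$ on quadratic functions for
$\alpha=2/L$, which is (\ref{par}) with a value $\eta\in(0.15,\,0.3)$. One of
their reasons for accepting the slower rate is that non-quadratic functions
need a shorter step. They also mention a cheaper remedy for the initial
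growth of the error under Polyak's parameters, namely to shorten the first
step only.

This raises a question: {\em How much protection against non-quadratic terms
does a shorter step provide, and is it enough to shorten the first one?}
The classical criteria do not distinguish between the choices, since all
parameters (\ref{par}) converge locally \cite{polyak}, and for large $\kappa$
all of them admit cycles \cite{gtd}. They are compared here by the
{\em radius of convergence}
$$
r_n:=\sup\{R\ge0:\ x^k\to x^*\ \hbox{ for all } f\in\F_n(M)
\hbox{ and all } x^0 \hbox{ with } \|x^0-x^*\|\le R\}.
$$

\subsection{Main Results}

The curvature at which $(HBM)$ becomes unstable on quadratic functions, and
its distance from $L$, are denoted by
$$
\Lambda:=2(1+\beta)/\alpha\qquad\hbox{and}\qquad\Delta:=\Lambda-L.
$$
These two symbols always refer to the parameters (\ref{par}), for which
$\Lambda=m+m\big(\frac{\sqrt\kappa+\eta}{1-\eta}\big)^2$ and therefore
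\begin{equation}\label{delta}
m+2\eta L\ \le\ \Delta\ \le\ m+9\eta L.
\end{equation}
In particular, $\Delta=m$ for Polyak's step length and $\Delta=\beta L$ for
$\alpha=2/L$.

\begin{theorem}\label{thm1}
Let $\alpha,\beta$ be given by (\ref{par}), let $f\in\F_n$, and set
$R:=\|x^0-x^*\|$. Assume that
\begin{equation}\label{hyp}
\|\nabla^2f(x)-\nabla^2f(y)\|\le\tfrac16\sqrt{m\Delta}
\qquad\hbox{whenever}\qquad\|x-y\|\le3R\sqrt{L/\Delta}.
\end{equation}
Then the iterates of $(HBM)$ satisfy
$$
\|x^k-x^*\|\le3\sqrt\kappa\,e^{-\tau k/16}R\qquad\hbox{for all }k\ge0.
$$
Hence, for $\epsilon\le1/\kappa$, the distance to $x^*$ is at most
$\epsilon R$ after $\lceil\frac{32}\tau\ln\frac1\epsilon\rceil$ steps.
For $f\in\F_n(M)$, condition (\ref{hyp}) holds when
$R\le\Delta/(18M\sqrt\kappa)$, and so
$$
r_n\ \ge\ \frac1{18}\Big(\eta+\frac1\kappa\Big)\frac{\sqrt{mL}}M .
$$
\end{theorem}

The second theorem shows that this radius has the correct order, and that
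the order cannot be improved by leaving the family (\ref{par}).

\begin{theorem}\label{thm2}
There are absolute constants $C$ and $\kappa_0$ with the following property.
Let $\kappa\ge\kappa_0$, let $\eta$ and $\tau$ be as in (\ref{par}), and let
$\alpha>0$, $\beta\in[0,1)$ be any parameters with quadratic rate at most
$1-\tau$. Then
$$
r_1\le C\,\frac{\sqrt{mL}}M\qquad\hbox{and}\qquad
r_n\le C\Big(\eta+\frac1\kappa\Big)\frac{\sqrt{mL}}M\quad\hbox{for all }n\ge2.
$$
\end{theorem}

The distinction between $n=1$ and $n\ge2$ is necessary.

\begin{theorem}\label{thm3}
Let $\alpha,\beta$ be given by (\ref{par}), let $f\in\F_1(M)$, and let
$R:=|x^0-x^*|\le\sqrt{mL}/(288M)$. Then
$|x^k-x^*|\le3\sqrt\kappa\,e^{-\tau k/64}R$ for all $k\ge0$.
\end{theorem}

Theorem~\ref{thm3} applies coordinatewise to functions that are separable in
some orthonormal basis. For quadratic functions separability is no loss of
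generality. For functions in $\F_n(M)$ and Polyak's step length, assuming it
overestimates the radius by a factor of order $\kappa$.

\begin{theorem}\label{thm4}
Let $\alpha,\beta$ be given by (\ref{par}) with $\eta=0$, and let the first
step be replaced with $x^1:=x^0-\frac2{L+m}\nabla f(x^0)$. There are absolute
constants $C$ and $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $n\ge2$,
the radius of convergence of this method lies between $m/(16M)$ and $Cm/M$.
\end{theorem}

For large $\kappa$ and $n\ge2$ the three choices discussed in \cite{hj}
thus compare as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & quadratic rate & order of the radius\\ \hline
Polyak's step length & $\approx1-2/\sqrt\kappa$ & $\kappa^{-1/2}\,m/M$\\
the same with a short first step & $\approx1-2/\sqrt\kappa$ & $m/M$\\
step length $2/L$ throughout & $1-\sqrt{2/\kappa}$ & $\kappa^{1/2}\,m/M$
\end{tabular}
\end{center}
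For comparison, $m/M$ is the order of the classical radius for Newton's
method (\cite{nest}, Theorem 1.2.5).

\subsection{Related work}

Local convergence of $(HBM)$ at the quadratic rate is due to Polyak
\cite{polyak}. Non-asymptotic versions are given in \cite{wla}, and an
extension to the Polyak--\L ojasiewicz setting in \cite{kw}. On quadratic
functions, Polyak's parameters can increase the error temporarily by a factor
of order $\sqrt\kappa$, see \cite{dkp}. The first step of Theorem~\ref{thm4}
is a known way to avoid this; the associated polynomials can be found in
\cite{cyc}, Theorem B.2. The lower bound in Theorem~\ref{thm4} is a routine
perturbation argument based on them.

Global convergence can fail. A cycle for Polyak's parameters is given in
\cite{lrp}, and their exact worst-case rate is determined in \cite{pt}. By
\cite{gtd}, no fixed parameters accelerate on all smooth strongly convex
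functions, even when the Hessian is Lipschitz continuous. Non-acceleration
on smooth strongly convex functions of one variable is shown in \cite{foto}.

Two recent preprints are closest to this note. Liu et al.\ \cite{liu} study
the radius of attraction for H\"older continuous Hessians and determine the
sharp scale at which it shrinks as the damping $1-\beta$ tends to zero. In
\cite{verlet}, Verlet energies and parameters adapted to $M$ and to the
initial gap are used to halve the gap in $O(\kappa^{3/4})$ steps. Only
excerpts of these two preprints were available for comparison. No novelty is
claimed for the order $\sqrt{mL}/M\approx(1-\beta)L/M$ when $\eta$ is bounded
away from zero. The contribution of this note concerns the passage
$\eta\to0$, where the damping no longer determines the radius: $1-\beta$ has
the same order in all rows of the above table. To the author's knowledge, the
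sharp factor $\eta+1/\kappa$, its absence in dimension one, and the upper
bound in Theorem~\ref{thm4} are new.

The proofs borrow two ideas from mechanics. The Lyapunov functions are
modified energies of the St\"ormer--Verlet scheme, see \cite{hlw} and, for
$(HBM)$, \cite{verlet}. The 2-d-example is modeled on Cherry's instability
\cite{cherry} of two oscillators in $1\!:\!2$ resonance whose energies have
opposite signs. It is analyzed by averaging \cite{svm} and a function of
Chetaev type.

\section{Analysis of $(HBM)$}

The analysis proceeds in five steps.
\begin{enumerate}
\item Section~\ref{sec.lyap} sets up an energy whose error in one step is
proportional to $\|x^{k+1}-x^{k-1}\|$. This quantity is small for slowly
moving components and also for those that alternate in sign.
\item Theorem~\ref{thm1} is derived from it in Section~\ref{sec.rate}.
\item Sections~\ref{sec.par} to \ref{sec.stair} construct two examples that
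together prove Theorem~\ref{thm2}.
\item A second energy leads to Theorem~\ref{thm3} in Section~\ref{sec.one}.
\item The short first step is treated in Section~\ref{sec.first}.
\end{enumerate}
Throughout, $f$ is shifted so that $x^*=0$ and $f(x^*)=0$.

\subsection{A Lyapunov function}\label{sec.lyap}

In this section and the next, only the following properties of the parameters
(\ref{par}) are used:
\begin{equation}\label{used}
\alpha m=\tau^2,\qquad\beta=(1-\tau)^2,\qquad0<\tau\le\tfrac25,\qquad
L\ge4m,\qquad\Delta\ge m.
\end{equation}
Let $k\ge0$ be fixed and abbreviate
$$
x:=x^k,\qquad g:=\nabla f(x),\qquad p:=x-\tfrac2\Lambda g,\qquad v:=p-x^{k-1}.
$$
Then one step of $(HBM)$ takes the form
\begin{equation}\label{step}
x^{k-1}=p-v,\qquad x^{k+1}=p+\beta v.
\end{equation}
Further let
$$
F:=f(x)-\tfrac1{2\Lambda}\|g\|^2,\qquad N:=g^Tx-\tfrac1\Lambda\|g\|^2,\qquad
G:=G_k:=N+\tfrac\Lambda4\|v\|^2 .
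$$
Three standard inequalities for $f\in\F_n$ are needed:
$$
\tfrac1{2L}\|g\|^2+\tfrac m2\|x-\tfrac1Lg\|^2\ \le\ f(x)\ \le\
g^Tx-\tfrac1{2L}\|g\|^2,\qquad g^Tx\ge\frac{mL\|x\|^2+\|g\|^2}{L+m}.
$$
The first follows from $f(x-\frac1Lg)\le f(x)-\frac1{2L}\|g\|^2$. For the
other two see \cite{nest}, Theorems 2.1.5 and 2.1.12. The first one gives
$F\ge\frac{\Delta L}{2\Lambda}\|\frac1Lg\|^2+\frac m2\|x-\frac1Lg\|^2$, where
$\Delta L/\Lambda\ge m/2$, and the first two give $g^Tx\ge\|g\|^2/L$.
With $\Lambda\ge L+m$ and $\|x-p\|=2\|g\|/\Lambda$ it follows that
\begin{equation}\label{FN}
\begin{array}{c}
F\ge\frac m6\|x\|^2,\qquad F\ge\frac\Delta8\|x-p\|^2,\\[6pt]
N\ge F,\qquad N\ge\frac45m\|x\|^2,\qquad N\ge\frac\Delta4\|x-p\|^2 .
\end{array}
\end{equation}

The Lyapunov function is $V_k:=E(x^k,x^{k-1})+W_k$ with
\begin{align*}
E(x,y)&:=2f\big(\tfrac{x+y}2\big)-\tfrac12f(x)-\tfrac12f(y)+\tfrac\Lambda8\|x-y\|^2,\\
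W_k&:=\tfrac{1-\beta}{4\alpha}\big(\|x^k\|^2-\beta\|x^{k-1}\|^2\big).
\end{align*}
Elementary calculations, given in the Appendix, show that
\begin{equation}\label{W1}
W_{k+1}-W_k-(1-\beta^2)\tfrac\Lambda8\|v\|^2=-\tfrac{1-\beta}2\,G,
\end{equation}
\begin{equation}\label{W2}
\tfrac1{4\alpha}\|v\|^2\le\tfrac\Lambda8\|v\|^2+W_k\le3G,\qquad
W_{k+1}\le3G,\qquad W_0\le mR^2 .
\end{equation}
Define the error term $e$ by $E(x,y)=F+\frac\Lambda8\|y-p\|^2+e(y)$. Then
\begin{equation}\label{egrad}
e(x)=0,\qquad
\nabla e(y)=\nabla f\big(\tfrac{x+y}2\big)-\tfrac12\nabla f(x)-\tfrac12\nabla f(y),
\end{equation}
so $e$ vanishes for quadratic functions. Since $E$ is symmetric, both $V_k$
and $V_{k+1}$ can be expanded at the same point $x=x^k$. By (\ref{step}) and
(\ref{W1}),
\begin{equation}\label{dV}
V_{k+1}-V_k=-\tfrac{1-\beta}2\,G+e(x^{k+1})-e(x^{k-1}).
\end{equation}
Moreover, by (\ref{FN}) and (\ref{W2}), the number $U:=V_k-e(x^{k-1})$ satisfies
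\begin{equation}\label{U}
F+\tfrac1{4\alpha}\|v\|^2\le U\le4G.
\end{equation}
Finally, the segment from $x^{k-1}$ to $x^{k+1}$ lies within the distance
$D:=\|v\|+\|x-p\|$ of $x$. As $\frac1{4\alpha}\ge\frac\Lambda{16}\ge\frac\Delta{16}$,
relations (\ref{FN}), (\ref{U}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{D}
\Delta D^2\le24\,U\qquad\hbox{and}\qquad\Delta D^2\le8\,G.
\end{equation}

\subsection{On the rate of convergence}\label{sec.rate}

Let $\delta:=\frac16\sqrt{m\Delta}\le\frac16\Delta$ and $\ell:=3R\sqrt{L/\Delta}$.
With $d:=\frac12(y-x)$, relation (\ref{egrad}) reads
$$
\nabla e(y)=\tfrac12\int_0^1\big(\nabla^2f(x+td)-\nabla^2f(x+td+d)\big)\,d\ {\rm d}t .
$$
Thus (\ref{hyp}) implies
\begin{equation}\label{ebound}
\|\nabla e(y)\|\le\tfrac\delta4\|y-x\|\quad\hbox{and}\quad
|e(y)|\le\tfrac\delta8\|y-x\|^2\qquad\hbox{for }\|y-x\|\le2\ell.
\end{equation}
Note that $0\le V_0=f(x^0)+W_0\le\frac34LR^2$. It is shown by induction that
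\begin{equation}\label{ind}
V_k\le(1-\tfrac\tau8)^kV_0\qquad\hbox{and}\qquad\|x^k-x^{k-1}\|\le2\ell .
\end{equation}
This is trivial for $k=0$. If it holds for some $k$, then (\ref{ebound}) and
(\ref{D}) yield
$|e(x^{k-1})|\le\frac1{48}\Delta D^2\le\min\{\frac12U,\frac16G\}$, and hence
\begin{equation}\label{UV}
0\le\tfrac12U\le V_k\le\tfrac{25}6G .
\end{equation}
In particular $\Delta D^2\le48V_0\le36LR^2$, i.e.\ $D\le2\ell$. This is the
second part of (\ref{ind}) for $k+1$. It also shows that (\ref{ebound})
applies on the whole segment from $x^{k-1}$ to $x^{k+1}$, which has the
length $(1+\beta)\|v\|$. Using $2m/\Lambda=\tau^2/(1+\beta)$ and
$1-\beta=\tau(1+\sqrt\beta)$ one obtains
$$
|e(x^{k+1})-e(x^{k-1})|\le\frac\delta4\sqrt{\frac{8G}\Delta}\,(1+\beta)
\sqrt{\frac{4G}\Lambda}=\frac{\tau\sqrt{1+\beta}}6\,G\le\frac{1-\beta}6\,G .
$$
By (\ref{dV}), (\ref{UV}) and $1-\beta\ge\frac85\tau$,
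$$
V_{k+1}\le V_k-\tfrac{1-\beta}3\,G\le\big(1-\tfrac2{25}(1-\beta)\big)V_k
\le(1-\tfrac\tau8)V_k ,
$$
which completes the induction. Now (\ref{FN}), (\ref{U}) and (\ref{UV}) give
$$
\tfrac m6\|x^k\|^2\le U\le2V_k\le\tfrac32LR^2e^{-\tau k/8}.
$$
This is the asserted bound on $\|x^k\|$. The number of steps follows from
$3\sqrt\kappa\le\kappa\le1/\epsilon$. For $f\in\F_n(M)$ condition (\ref{hyp})
holds if $M\ell\le\delta$, i.e.\ if $R\le\Delta/(18M\sqrt\kappa)$. Together
with (\ref{delta}) this proves Theorem~\ref{thm1}.
\hfill$\square$

\subsection{Parameters with a given quadratic rate}\label{sec.par}

In Sections~\ref{sec.par} to \ref{sec.stair} let $\alpha,\beta$ be arbitrary
parameters with quadratic rate at most $q:=1-\tau$, and set
$$
\rho:=\sqrt\beta,\qquad s:=\eta+1/\kappa .
$$
The roots of $z^2-(1+\beta-\alpha\lambda)z+\beta$ have the product $\beta$,
so $\beta\le q^2$. The polynomial is non-negative at $z=-1$ for $\lambda=L$
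and at $z=q$ for $\lambda=m$. Therefore
$$
\alpha L\le2(1+\beta)\le4\qquad\hbox{and}\qquad
\alpha m\ge\tau(q-\beta)/q\ge\tau^2 .
$$
This implies $1-\beta=\tau+(q-\beta)\le\tau+4/(\kappa\tau)$ and
$2(1+\beta)-\alpha L\le2(1+q^2)-\kappa\tau^2=\tau^2\Delta/m$. With
$1/(\sqrt\kappa+1)\le\tau\le2/\sqrt\kappa$ and (\ref{delta}) it follows that
\begin{equation}\label{P}
0.7\le\alpha L\le4,\qquad1-\rho\le7/\sqrt\kappa,\qquad
2(1+\beta)-\alpha L\le36\,s .
\end{equation}

Replacing $f(x)$ with $t^2f(x/t)$ and $x^0$ with $tx^0$, where $t>0$,
multiplies all iterates by $t$ and divides the Lipschitz constant of the
Hessian by $t$. Hence, if $(HBM)$ fails to converge for some $f\in\F_n(M_0)$
and some $x^0$, then
\begin{equation}\label{scale}
r_n\le M_0\|x^0\|/M .
\end{equation}
Appending quadratic coordinates shows that $r_n$ is non-increasing in $n$.

\subsection{A resonance of two critical components}\label{sec.res}

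In \cite{hj} a component is called critical when its two characteristic roots
nearly coincide. For $\alpha=2/L$ this happens only at the lower end of the
spectrum, with roots near $+1$. For small $s$ it also happens at the upper
end, with roots near $-1$. The following example couples one component of
each kind. It covers the case $s\le s_0$ for a small absolute constant $s_0$.

\medskip\noindent{\bf The function.}
Let $\nu>0$ be a sufficiently small absolute constant and
$$
h(u,w):=u\,\big(\sqrt{1+w^2+\nu^2u^2}-1\big).
$$
The function $u\sqrt{t^2+w^2+\nu^2u^2}$ is smooth and positively homogeneous
of degree 2 on $\re^3\setminus\{0\}$. Thus the norms of the second and third
derivatives of $h$ are bounded by some constant $C_\nu$. Since the square root
in $h$ lies between $|w|$ and $|w|+1+\nu|u|$, the partial derivatives satisfy
\begin{equation}\label{hb}
\begin{array}{ll}
|h_u|\le|w|+2\nu|u|,\qquad&\big|h_u-|w|\big|\le1+2\nu|u|,\\[4pt]
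|h_w|\le|u|,&|h_w-u\,\sign w|\le|u|\,(1+\nu|u|)/|w|\quad(w\ne0).
\end{array}
\end{equation}
Let $C_0:=\max\{12,\,\nu^{-2},\,4C_\nu/\nu\}$ and $s_0:=(\nu/(2C_0))^2$.
For $s\le s_0$ choose an integer $K$ such that
$\varphi:=\pi/K\in[C_0\sqrt s,\,2C_0\sqrt s]$, and set
$\theta:=1/(\nu\varphi\sqrt\kappa)$. From $s\ge1/\kappa$ and (\ref{P}) it
follows that
\begin{equation}\label{small}
\varphi\le\nu,\qquad\theta\le\min\{\nu,\,1/(4C_\nu)\},\qquad
1-\rho\le7\nu\theta\varphi .
\end{equation}
The example is
$$
f(x_1,x_2):=\tfrac12\lambda_1x_1^2+\tfrac12\lambda_2x_2^2+
\frac{\theta\varphi^2}\alpha\,h(x_1,x_2),
$$
where $\alpha\lambda_1:=1+\beta-2\rho\cos2\varphi$ and
$\alpha\lambda_2:=1+\beta+2\rho\cos\varphi$.
For small $\nu$ one has $1+\beta-2\rho\cos\varphi\ge\varphi^2/2$. So, by
(\ref{P}) and $\varphi^2\ge144s$,
$$
\alpha(\lambda_1-m)\ge\tfrac12\varphi^2-4s\ge\tfrac14\varphi^2,\qquad
\alpha(L-\lambda_2)\ge\tfrac12\varphi^2-36s\ge\tfrac14\varphi^2 .
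$$
As $\lambda_1<\lambda_2$, $\theta C_\nu\le\frac14$ and $\nabla h(0)=0$, the
function $f$ has the minimizer $0$ and belongs to $\F_2(M_0)$ with
\begin{equation}\label{M0}
M_0:=C_\nu\theta\varphi^2/\alpha\le(3C_0C_\nu/\nu)\sqrt{s\,mL}.
\end{equation}

\medskip\noindent{\bf Amplitudes.}
Let $u^k:=x_1^k$ and $w^k:=(-1)^kx_2^k$. Because $h$ is even in its second
argument, $(HBM)$ is equivalent to
\begin{align*}
u^{k+1}&=2\rho\cos(2\varphi)\,u^k-\rho^2u^{k-1}-\theta\varphi^2h_u(u^k,w^k),\\
w^{k+1}&=2\rho\cos(\varphi)\,w^k-\rho^2w^{k-1}+\theta\varphi^2h_w(u^k,w^k).
\end{align*}
The opposite signs of the last terms are the source of the instability: in
these variables the method descends on $h$ in $u$ and ascends in $w$.
Define $z_k:=(A_k,B_k)\in\mathbb C^2$ by
$$
A_k:=2e^{-2ik\varphi}\,\frac{e^{2i\varphi}u^k-\rho u^{k-1}}{\sin2\varphi},\qquad
B_k:=e^{-ik\varphi}\,\frac{e^{i\varphi}w^k-\rho w^{k-1}}{\sin\varphi}.
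$$
Then $u^k=\frac12\Im(A_ke^{2ik\varphi})$, $w^k=\Im(B_ke^{ik\varphi})$, and
\begin{equation}\label{AB}
\begin{array}{l}
A_{k+1}=\rho A_k-\dfrac{2\theta\varphi^2}{\sin2\varphi}\,e^{-2ik\varphi}h_u(u^k,w^k),\\[10pt]
B_{k+1}=\rho B_k+\dfrac{\theta\varphi^2}{\sin\varphi}\,e^{-ik\varphi}h_w(u^k,w^k).
\end{array}
\end{equation}
For $z=(A,B)$ with $B\ne0$ let
$$
Z(z):=\frac{\Re(A\bar B^2)}{|B|}+\frac{|B|^2-|A|^2}2 .
$$
Observe that $Z(z)\le|B|(|A|+|B|)-\frac12\|z\|^2\le\|z\|^2$. In particular,
$Z(z)\ge0$ implies $|B|\ge\|z\|/3$. It is shown next that, for every multiple
$k$ of $2K$,
\begin{equation}\label{grow}
Z(z_k)\ge\nu^{-2}\qquad\Longrightarrow\qquad Z(z_{k+2K})\ge(1+\theta)\,Z(z_k).
\end{equation}

\medskip\noindent{\bf Averaging over one period.}
In this paragraph the constants in $O(\cdot)$ are absolute and do not depend
on $\nu$. Let $z=(A,B):=z_k$ satisfy $Z(z)\ge\nu^{-2}$, so that
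$1\le\nu\|z\|$, and set
$$
u(t):=\tfrac12\Im(Ae^{2it}),\qquad w(t):=\Im(Be^{it}).
$$
By (\ref{hb}), (\ref{small}) and (\ref{AB}),
$\|z_{j+1}-z_j\|=O(\theta\varphi)\|z_j\|$ for all $j$. As $2K\varphi=2\pi$,
this gives $\|z_j-z\|=O(\theta)\|z\|$ for $k\le j\le k+2K$. For these $j$ and
$t\in[j\varphi,(j+1)\varphi]$ it follows that
$$
u^j=u(t)+O(\nu)\|z\|,\qquad w^j=w(t)+O(\nu)\|z\| .
$$
Then (\ref{hb}) yields $h_u(u^j,w^j)=|w(t)|+O(\nu)\|z\|$. If
$|w(t)|\ge\sqrt\nu\,\|z\|$, then $w^j$ has the sign of $w(t)$ and
$|w^j|\ge\frac12\sqrt\nu\,\|z\|$, so (\ref{hb}) also yields
$$
h_w(u^j,w^j)=u(t)\,\sign w(t)+O(\sqrt\nu)\|z\| .
$$
Since $|B|\ge\|z\|/3$, the remaining $t$ form a set of measure $O(\sqrt\nu)$
in each period, and on this set $h_w(u^j,w^j)$ and $u(t)$ are $O(1)\|z\|$.
The two fractions in (\ref{AB}) equal $\theta\varphi(1+O(\nu))$. By
(\ref{small}), the terms $(\rho-1)z_j$ add up to $O(\nu\theta)\|z\|$ over $2K$
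steps. Summing (\ref{AB}) therefore gives
\begin{equation}\label{avg}
z_{k+2K}=z+\theta X(z)+O(\theta\sqrt\nu)\|z\|,
\end{equation}
where
$$
X(z):=\int_0^{2\pi}\Big(-e^{-2it}|w(t)|,\ \ e^{-it}u(t)\,\sign w(t)\Big)\,{\rm d}t .
$$
The rotations $(A,B)\mapsto(e^{2i\omega}A,e^{i\omega}B)$ commute with $X$ and
leave $Z$ unchanged. To evaluate the derivative of $Z$ along $X$ one may thus
assume $B>0$. With $A=a_1+ia_2$ one has $w(t)=B\sin t$ and
$u(t)=\frac12(a_1\sin2t+a_2\cos2t)$, and integration gives
$$
X(z)=\tfrac43\big(B,\ a_1+\tfrac i2a_2\big).
$$
The derivative of $Z$ at this point in a direction $(A',B')$ is
$$
B\,\Re A'-\Re(\bar AA')+(a_1+B)\,\Re B'+2a_2\,\Im B' .
$$
For the direction $X(z)$ it equals $\frac43(B^2+a_1^2+a_2^2)=\frac43\|z\|^2$.
The function $Z$ is homogeneous of degree 2, so its second derivatives are
$O(1)$ on the cone $|B|\ge\|z\|/4$. This cone contains the segment from $z$ to
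$z_{k+2K}$. Taylor's theorem and (\ref{avg}) now show that
$$
Z(z_{k+2K})=Z(z)+\theta\big(\tfrac43+O(\sqrt\nu)\big)\|z\|^2
\ge Z(z)+\theta\|z\|^2
$$
when $\nu$ is small enough. This proves (\ref{grow}).

\medskip\noindent{\bf The initial point.}
Let $x^{-1}=x^0=(0,\xi)^T$ with $\xi:=2\varphi/\nu$. Then $w^0=\xi$ and
$w^{-1}=-\xi$, so that $A_0=0$ and
$$
|B_0|=\xi\,|e^{i\varphi}+\rho|/\sin\varphi\ge\xi/\varphi=2/\nu .
$$
Thus $Z(z_0)\ge\nu^{-2}$. By (\ref{grow}) the sequence $z_k$, and with it the
sequence $x^k$, is unbounded. Since $\xi\le4C_0\sqrt s/\nu$, relations
(\ref{scale}) and (\ref{M0}) give
\begin{equation}\label{r2}
r_2\le C\,s\,\sqrt{mL}/M\qquad\hbox{for }s\le s_0
\end{equation}
with an absolute constant $C$.

\subsection{An example in one variable}\label{sec.stair}

For $n=1$ and for $s>s_0$ a simpler example suffices. As in \cite{lrp}, the
iterates stay close to a periodic sequence around which $f$ is piecewise
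quadratic. The numbers $c_k:=\cos((2k+1)\pi/8)$ satisfy $c_{-1}=c_0$ and take
the four values $\pm0.92\ldots$ and $\pm0.38\ldots$. Fix a smooth odd function
$S$ with compact support such that $S(x)=c_k$ whenever $|x-c_k|\le0.1$.
Let $d:=C_1/\sqrt\kappa$ with an absolute constant $C_1$ to be chosen, assume
$d\le\pi/4$, and set $\psi:=\pi/4+d$. Define $f$ by
$$
\alpha f'(x):=(1+\beta-2\rho\cos\psi)\,x-b\,S(x),\qquad
b:=2\rho\,(\cos\tfrac\pi4-\cos\psi),
$$
and start at $x^0:=c_0$. The deviations $y_k:=x^k-c_k$ satisfy
$y_{-1}=y_0=0$ and, as long as $|y_k|\le0.1$,
$$
y_{k+1}-2\rho\cos(\psi)\,y_k+\rho^2y_{k-1}=-(1-\rho)(c_{k+1}-\rho c_{k-1}).
$$
The solution of this recursion is
$$
y_{k+1}=-(1-\rho)\sum_{j=0}^k\rho^j\,\frac{\sin((j+1)\psi)}{\sin\psi}\,
(c_{k-j+1}-\rho c_{k-j-1}).
$$
The sum splits into four geometric sums with bounded coefficients and ratios
$\rho e^{\pm i\omega}$, where $\omega\in\{d,\frac\pi2+d\}$. As
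$|1-\rho e^{i\omega}|\ge|\sin\omega|$, it follows from (\ref{P}) that
$|y_{k+1}|=O((1-\rho)/d)=O(1/C_1)$. For a sufficiently large $C_1$, induction
shows that $|y_k|\le0.1$ for all $k$. So the iterates do not converge.

With $C_1$ fixed, $\alpha f''=2-\sqrt2+O(1/\sqrt\kappa)$ and
$f'''=O(b/\alpha)=O(\sqrt{mL})$. Since $2-\sqrt2<0.7\le\alpha L$ and
$\alpha m\le4/\kappa$, the function $f$ lies in $\F_1$ for $\kappa\ge\kappa_0$.
By (\ref{scale}), $r_n\le r_1\le C\sqrt{mL}/M$. For $s>s_0$ this is at most
$(C/s_0)\,s\sqrt{mL}/M$, and together with (\ref{r2}) Theorem~\ref{thm2}
follows.
\hfill$\square$

\subsection{Convergence for functions of one variable}\label{sec.one}

From now on the parameters are again given by (\ref{par}). Let $f\in\F_1(M)$
and $R\le\sqrt{mL}/(288M)$. The bound claimed in Theorem~\ref{thm3} keeps the
iterates in the interval $|x|\le L/(16M)$. It therefore suffices to prove it
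for the function that agrees with $f$ on this interval and whose second
derivative is continued by its boundary values. Thus one may assume that
$|f''(x)-f''(0)|\le\Lambda/16$ for all $x\in\re$.

If $f''(0)\le\frac78\Lambda$, then $f''\le L':=\min\{L,\frac{15}{16}\Lambda\}$.
Properties (\ref{used}) remain true with $L'$ in place of $L$, and
$\Lambda-L'\ge L/16$. The claim then follows from Section~\ref{sec.rate}.

Now let $f''(0)>\frac78\Lambda$. Then $\Lambda<\frac87L$ and
$\frac34\Lambda\le f''\le\Lambda-m$. The map $p(x)=x-\frac2\Lambda f'(x)$ has
its derivative in $[-1+\frac{2m}\Lambda,-\frac12]$, so it is a bijection of
$\re$ with $p(0)=0$. Define $a(0):=0$ and $a'(y):=-p^{-1}(y)-y$. Then
$\frac{2m}\Lambda\le a''\le1$, and $a''$ has the Lipschitz constant
$16M/\Lambda$. The energy $E$ is replaced with the symmetric function
$$
\tilde E(x,y):=\tfrac\Lambda4\Big(\tfrac12(x+y)^2+a(x)+a(y)\Big),\qquad
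\tilde V_k:=\tilde E(x^k,x^{k-1})+W_k .
$$
The derivative $\partial_y\tilde E=\frac\Lambda4(x-p^{-1}(y))$ vanishes at
$y=p(x)$. The second derivative $\partial_y^2\tilde E$ is at least $\Lambda/4$
and has the Lipschitz constant $4M$. Also
$\tilde E(x,p)\ge\frac\Lambda4a(x)\ge\frac m4x^2$. In the notation of
Section~\ref{sec.lyap}, Taylor expansion at $y=p$ and
(\ref{step}), (\ref{W1}), (\ref{W2}) give
\begin{equation}\label{tV}
\tilde V_k\ge\tfrac m4x^2+\tfrac1{4\alpha}v^2,\qquad
\tilde V_{k+1}-\tilde V_k\le-\tfrac{1-\beta}2\,G_k+\tfrac43M|v|^3 .
\end{equation}
Unlike the error in (\ref{dV}), the last term does not involve the possibly
much larger distance $|x-p|$.

Here $\tilde V_0\le(\frac34\Lambda+m)R^2\le\Lambda R^2$. If
$\tilde V_k\le\tilde V_0$, then $v^2\le4\alpha\Lambda R^2\le16R^2$. Since
$(1-\beta)\Lambda\ge\tau\Lambda\ge\sqrt{mL}$, this implies
$\frac43M|v|^3\le\frac{1-\beta}{16}\Lambda v^2\le\frac{1-\beta}4G_k$.
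By induction,
\begin{equation}\label{tV2}
\tilde V_{k+1}\le\tilde V_k-\tfrac{1-\beta}4\,G_k\qquad\hbox{for all }k\ge0.
\end{equation}

It remains to bound $\tilde V$ in terms of $G$. From $x=-p-a'(p)$ it follows
that $2p\,a'(p)+a'(p)^2=x^2-p^2=4N/\Lambda$, where $p\,a'(p)\ge a(p)\ge0$.
For $|y|\le|v|$ this gives
$$
a(p+y)\le a(p)+\tfrac12a'(p)^2+y^2\le\tfrac4\Lambda G_k,\qquad
\tfrac12(x^k+x^{k+1})^2\le a'(p)^2+v^2\le\tfrac4\Lambda G_k .
$$
By (\ref{step}) the first estimate bounds $a(x^{k+1})$ and, with $k+1$ in
place of $k$, also $a(x^k)$. Together with (\ref{W2}) one obtains
$\tilde V_{k+2}\le\tilde V_{k+1}\le5(G_k+G_{k+1})$. Two steps of (\ref{tV2})
now yield
$$
\tilde V_{k+2}\le\big(1+\tfrac{1-\beta}{20}\big)^{-1}\tilde V_k\le e^{-\tau/16}\tilde V_k .
$$
By (\ref{tV}), $|x^k|^2\le\frac{4\Lambda}mR^2e^{-\tau(k-1)/32}\le9\kappa R^2e^{-\tau k/32}$,
and Theorem~\ref{thm3} is proved.
\hfill$\square$

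\subsection{Shortening the first step}\label{sec.first}

Let $\eta=0$ and $\rho=1-\tau$. The first step length in Theorem~\ref{thm4}
is $\alpha_0:=\frac2{L+m}=\frac\alpha{1+\beta}$. Using it is the same as running
$(HBM)$ with $x^{-1}:=x^0-\alpha_0\nabla f(x^0)$.

For the upper bound take the function of Section~\ref{sec.res}, where now
$s=1/\kappa\le s_0$, and let $x^0=(0,\xi)^T$ with $\xi:=2/\nu$. Then
$|B_0|\ge|w^0|=\xi$. Further $u^0=0$ and $|u^{-1}|\le\theta\varphi^2\xi$, so
that $|A_0|=O(\nu)\xi$. Hence $Z(z_0)\ge\frac14|B_0|^2\ge\nu^{-2}$, and the
iterates are unbounded by (\ref{grow}). As $\sqrt{s\,mL}=m$, the scaling
argument (\ref{scale}) and (\ref{M0}) bound the radius by $Cm/M$.

For the lower bound let $H:=\nabla^2f(0)$ and $e_j:=\nabla f(x^j)-Hx^j$, so that
$\|e_j\|\le\frac M2\|x^j\|^2$. With $\alpha_j:=\alpha$ for $j\ge1$, the iterates are
$$
x^k=P_k(H)x^0-\sum_{j=0}^{k-1}\alpha_jQ_{k-j}(H)\,e_j .
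$$
Writing $1+\beta-\alpha\lambda=2\rho\cos\omega$ with real $\omega$ for
$\lambda\in[m,L]$, the polynomials in this formula are
$$
P_k(\lambda)=\rho^k\Big(\cos k\omega+\frac{1-\beta}{1+\beta}\,\cos\omega\,
\frac{\sin k\omega}{\sin\omega}\Big),\qquad
Q_k(\lambda)=\rho^{k-1}\frac{\sin k\omega}{\sin\omega}.
$$
Let $\sigma:=1-\tau/2$. Then $|P_k|\le\sigma^ke^{-k\tau/2}(1+2k\tau)\le2\sigma^k$
and $|Q_k|\le k\rho^{k-1}$. If $R=\|x^0\|\le m/(16M)$ and
$\|x^j\|\le4\sigma^jR$ for all $j<k$, then
$$
\|x^k\|\le2\sigma^kR+8\alpha MR^2\sum_{j\ge1}j\rho^{j-1}\sigma^{k-j}
=2\sigma^kR+\frac{32MR^2}m\,\sigma^{k+1}\le4\sigma^kR .
$$
By induction $x^k\to0$, which proves Theorem~\ref{thm4}.
\hfill$\square$

\subsection{A note on other measures of non-quadraticity}

By (\ref{delta}), $\Delta$ is of order $sL$. The example of
Section~\ref{sec.res} for $s\le s_0$, and that of Section~\ref{sec.stair} for
$s>s_0$, therefore satisfy
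$$
\|\nabla^2f(x)-\nabla^2f(y)\|\le C\sqrt{m\Delta}\,\min\{1,\|x-y\|\},\qquad
\|x^0-x^*\|\le C\sqrt{\Delta/L}.
$$
These are the two scales in (\ref{hyp}). For the parameters (\ref{par}),
$n\ge2$ and $\kappa\ge\kappa_0$, this has two further consequences.
\begin{itemize}
\item If the Hessian varies by at most $\frac16\sqrt{m\Delta}$ over all of
$\re^n$, then the bound of Theorem~\ref{thm1} holds for every $x^0$. A
variation of $C\sqrt{m\Delta}$ can prevent convergence. The tolerated
variation is thus of order $\sqrt{mL}$ for $\alpha=2/L$, but only of order $m$
for Polyak's step length.
\item If the Hessian is H\"older continuous with exponent $\gamma\in(0,1]$
and constant $M$, then Theorem~\ref{thm1} and a rescaling of the examples show
that the radius of convergence is
$\sqrt{\Delta/L}\,\big(\sqrt{m\Delta}/M\big)^{1/\gamma}$, up to factors that
depend only on $\gamma$.
\end{itemize}
The examples do not rely on poor estimates of the extreme eigenvalues. After
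appending two quadratic coordinates, $m$ and $L$ are the exact extreme
eigenvalues of the Hessian at every point.

\section{Conclusion}

On quadratic functions the step length $2/L$ of \cite{hj} is slower than
Polyak's by a factor of about $\sqrt2$. On functions of at least two variables
with a Lipschitz continuous Hessian, its radius of convergence is larger by a
factor of the order of the condition number. Between the two step lengths the
radius grows linearly, up to constant factors, with the speed that is given
up. A short first step recovers only the square root of the full factor.
The constants obtained here are not optimized, and their best values remain open.

\subsection*{Appendix}

This appendix verifies (\ref{W1}) and (\ref{W2}). By the definitions of $p$
and $N$,
$$
\|x\|^2=\|p\|^2+4N/\Lambda ,
$$
and in particular $\|p\|\le\|x\|$. Inserting this and (\ref{step}) into $W_k$
and $W_{k+1}$, and using $\alpha\Lambda=2(1+\beta)$, gives
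\begin{align*}
W_k&=\tfrac{1-\beta}{4\alpha}\Big((1-\beta)\|p\|^2+2\beta p^Tv-\beta\|v\|^2\Big)
+\tfrac{1-\beta}{2(1+\beta)}\,N,\\
W_{k+1}&=\tfrac{1-\beta}{4\alpha}\Big((1-\beta)\|p\|^2+2\beta p^Tv+\beta^2\|v\|^2\Big)
-\tfrac{\beta(1-\beta)}{2(1+\beta)}\,N .
\end{align*}
Their difference is
$W_{k+1}-W_k=\beta(1-\beta)\frac\Lambda8\|v\|^2-\frac{1-\beta}2N$, which is
(\ref{W1}). With $T:=\frac1{4\alpha}\|\beta v+(1-\beta)p\|^2$ the same two
formulas give
$$
\tfrac\Lambda8\|v\|^2+W_k=\tfrac1{4\alpha}\|v\|^2+T+\tfrac{1-\beta}{2(1+\beta)}\,N
\qquad\hbox{and}\qquad W_{k+1}\le T .
$$
Since $(1-\beta)^2\le4\tau^2=4\alpha m$, it follows from (\ref{FN}) that
$$
T\le\tfrac{\beta^2}{2\alpha}\|v\|^2+2m\|x\|^2\le\tfrac\beta{2\alpha}\|v\|^2+\tfrac52N .
$$
As $\frac{1+2\beta}{4\alpha}\le\frac\Lambda4$, the first two statements in
(\ref{W2}) follow. Finally, $x^{-1}=x^0$ gives
$W_0=\frac{(1-\beta)^2}{4\alpha}R^2\le mR^2$.

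\end{document}
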